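\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathcal{R}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The worst-case error of Physics Informed Neural Networks (PINNs) for the Benjamin-Ono equation with penalized periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study PINNs for the periodic Benjamin-Ono equation, when periodicity is imposed by penalizing the mismatch of the two boundary values. The networks have arbitrary size and the loss is integrated exactly. For every smooth solution, we construct networks whose loss tends to zero while their error does not. Hence the square-root stability estimate of Bai, Koley, Mishra and Molinaro fails for non-periodic networks. For smooth solutions that never vanish at the boundary point, we find what replaces it. Among networks with loss at most $\eps^2$, within a fixed spatial $C^s$ distance of the solution, the largest $L^2$ error has exact order $1$ for $s<2$, $1/\log(1/\eps)$ for $s=2$, and $\eps^{\gamma(s)}$ for $s>2$. The exponent $\gamma(s)<1$ is explicit, with transitions at $s=8/3$ and $s=18/5$.
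\end{abstract}

\section{Introduction}

Neural networks are now a common ansatz for the solutions of partial differential equations. A \emph{physics informed neural network} (PINN) is trained by minimizing the residual of the equation together with the mismatch in the initial and boundary conditions \cite{Lag,RPK}. Since no solution data are used, the value of the loss is the main evidence that the result is accurate. Mishra and Molinaro \cite{MM} turned this evidence into error bounds by means of stability estimates for the PDE, see \cite{DM} for a survey.

Bai, Koley, Mishra and Molinaro \cite{BKMM} carried this program over to nonlinear dispersive equations. For the periodic Benjamin-Ono (BO) equation, their bound is linear in the interior and initial residuals, contains the square root of the boundary residual, and has constants that depend on the spatial $C^2$ norm of the network. One would like to know whether the square root, or the dependence on the network, can be removed.

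Some limits on estimates of this type are known. For several linear PDEs, an $L^2$ boundary penalty weakens the norm in which the error is controlled, but a linear bound with network-independent constants survives \cite{MZ,ZMM}. An $L^2$ loss can fail for high-dimensional Hamilton-Jacobi-Bellman equations \cite{WLHW}, and a sampled loss can be overfitted \cite{DBB}. The difficulty of applying nonlocal periodic operators to non-periodic networks is addressed in \cite{AHL,Per}, where approximation results and upper bounds are obtained. Upper bounds for generalized KdV equations on the line are proved in \cite{FMV}, whose authors note that their method does not cover the BO equation. We know of no earlier lower bound for the BO loss of \cite{BKMM}.

In this paper, we determine what this loss can certify. Let $\eps^2$ be the exactly integrated loss, let the solution be smooth, and consider networks of any size within a fixed spatial $C^s$ distance of it. Our findings are as follows.
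\begin{itemize}
\item For $s<2$, the error need not tend to zero with $\eps$. The same example shows that the stability inequality behind \cite[Theorem 5.2]{BKMM} fails for non-periodic networks.
\item For $s=2$, the norm used in \cite{BKMM}, the error can be as large as $1/\log(1/\eps)$. This is the exact order if the solution never vanishes at the boundary point.
\item For $s>2$, under the same non-vanishing condition, the exact order is $\eps^{\gamma(s)}$, with $\gamma$ given in \eqref{eq:gamma}. The rate $\eps^{1/2}$ then holds if and only if $s\ge5/2$, and the linear rate holds for no $s$.
\end{itemize}

The mechanism can be described informally. Matching boundary values still allows a kink at the boundary, and the kink acts on the equation as a point force that the residual does not register. The transport term turns the kink into a jump, and the Hilbert transform turns that jump into a logarithmic singularity of the second derivative. A $C^2$ bound therefore excludes the kink, but only logarithmically. For larger $s$, the worst perturbation is an oscillating kink that is in resonance with a high Fourier mode and is concealed by a much smaller mismatch of values.

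Section \ref{sec:2} describes the setting and states the main theorem. The lower bounds are constructed in section \ref{sec:3} and the matching upper bounds are proved in section \ref{sec:4}.

\section{PINNs for the Benjamin-Ono equation}
\label{sec:2}

\subsection{The underlying PDE}
Fix $T>0$ and a real $C^\infty$ solution $u$ of
\begin{equation}\label{eq:BO}
u_t+uu_x+Hu_{xx}=0,\qquad u(x+2\pi,t)=u(x,t),\qquad 0\le t\le T.
\end{equation}
Let $I=[0,2\pi]$ and $\hat f(n)=\frac1{2\pi}\int_I fe^{-inx}dx$. The periodic Hilbert transform $H$ acts on $L^2(I)$ with symbol $-i\sgn n$. Other periods follow by scaling, and the opposite sign of $H$ by the reflection $u\mapsto-u(-x,t)$. We write $c(t)=u(0,t)$. Some of our results assume that
\begin{equation}\label{eq:nv}
c(t)\ne0\quad\text{for all }t\in[0,T].
\end{equation}
The periodic soliton used as a test case in \cite{BKMM} has no zeros, so it satisfies this condition.

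\subsection{Residuals and loss function}
For a smooth function $v$ on $I\times[0,T]$, not necessarily periodic, set
\[
\res[v]=v_t+vv_x+H(v_{xx}),\qquad J_jv(t)=\partial_x^jv(2\pi,t)-\partial_x^jv(0,t).
\]
All derivatives are classical derivatives on $I$, as produced by automatic differentiation. We write $\|\cdot\|$ for the norm of $L^2(I)$. We write $\|\cdot\|_\tau$ for the norm of $L^2(I\times(0,\tau))$, or of $L^2(0,\tau)$ for functions of $t$ alone. The training and generalization errors are
\begin{equation}\label{eq:loss}
\er_T(v)^2=\|\res[v]\|_T^2+\|(v-u)(\cdot,0)\|^2+\|J_0v\|_T^2,\qquad \er_G(v)=\|v-u\|_T .
\end{equation}
This is the loss of \cite[section 5]{BKMM} with exact quadrature. The boundary residual is written there for all real $x$, but it is sampled at the end points and enters the error equation only through $J_0v$. The Hilbert transform is computed there from the values of $v_{xx}$ on one period. Fixed positive weights in \eqref{eq:loss} would only change our constants.

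Before quadrature, the proof of \cite[Theorem 5.2]{BKMM} arrives at
\begin{equation}\label{eq:source}
\er_G(v)^2\le A_1\Big(\|\res[v]\|_T^2+\|(v-u)(\cdot,0)\|^2+A_2\|J_0v\|_T\Big),
\end{equation}
where $A_j$ is bounded in terms of $T$ and the $C^0_tC^j_x$ norms of $u$ and $v$. That proof does not use how $v$ was trained. It does treat $v$ as periodic when integrating the Hilbert transform by parts, and the loss does not enforce this.

\subsection{The worst-case generalization error}
A \emph{network} means a feedforward $\tanh$ network of any size with input $(x,t)$. For $s\ge0$, let $\|v\|_{C^0_tC^s_x}=\sup_t\|v(\cdot,t)\|_{C^s(I)}$, with the H\"older norm if $s$ is not an integer. Fix $M>0$ and define
\[
\Omega_s(\eps)=\sup\big\{\er_G(v):\ v\text{ a network},\ \er_T(v)\le\eps,\ \|v-u\|_{C^0_tC^s_x}\le M\big\}.
\]
This is the best error bound that follows from the loss and the $C^s$ bound. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $u$, $T$, $M$ and the smoothness indices only.

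\begin{theorem}\label{thm:main}
Let $u$ be a smooth solution of \eqref{eq:BO} and let $\eps>0$ be sufficiently small.
\begin{itemize}
\item[(a)] If $0\le s<2$, then $\Omega_s(\eps)\asymp1$.
\item[(b)] We have $\Omega_2(\eps)\gtrsim1/\log(1/\eps)$. If \eqref{eq:nv} holds, then $\Omega_2(\eps)\asymp1/\log(1/\eps)$.
\item[(c)] If $s>2$ and \eqref{eq:nv} holds, then $\Omega_s(\eps)\asymp\eps^{\gamma(s)}$, where
\begin{equation}\label{eq:gamma}
\gamma(s)=\begin{cases}
(2s-4)/(2s-3),&2<s\le8/3,\\
s/(s+2),&8/3\le s\le18/5,\\
(4s-9)/(4s-6),&s\ge18/5.
\end{cases}
\end{equation}
\end{itemize}
\end{theorem}

The lower bounds are Corollaries \ref{cor:slow} and \ref{cor:res}. The upper bound in (a) is trivial, and the others are Theorem \ref{thm:upper}.

Networks with one hidden layer are dense in $C^m(I\times[0,T])$ for every $m$ \cite{Hor}. Moreover, $\er_T$ and $\er_G$ are continuous on $C^2$, since $H$ is bounded on $L^2$. For the lower bounds, it therefore suffices to find \emph{smooth functions} that satisfy the two constraints with $\eps/2$ and $M/2$.

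\subsection{Basic identities}
Let $P_N$ be the Fourier projection onto $|n|\le N$, and let $\langle n\rangle=1+|n|$. Integration by parts gives
\begin{equation}\label{eq:fourier}
\widehat{f'}(n)=in\hat f(n)+\frac{J_0f}{2\pi}.
\end{equation}
As is classical for Fourier series of non-periodic functions \cite{Eck}, we represent jumps by the Bernoulli polynomials
\[
p(x)=\frac{(x-\pi)^2}{4\pi}-\frac\pi{12},\qquad q(x)=p'(x).
\]
They satisfy $J_0q=J_1p=1$, $J_1q=J_0p=0$ and $H(p'')=H(q'')=0$. Also $\hat p(0)=0$, and $\hat p(n)=1/(2\pi n^2)$ for $n\neq0$.

The error $e=v-u$ satisfies
\begin{equation}\label{eq:err}
\res[v]=\cL e+ee_x,\qquad \cL f:=f_t+H(f_{xx})+(uf)_x .
\end{equation}
If $f$ is smooth on $I\times[0,T]$ and $z$ is smooth and periodic, then the antisymmetry of $H$ and integration by parts give
\begin{equation}\label{eq:green}
\begin{aligned}
\frac d{dt}\int_I fz={}&\int_I(\cL f)z+\int_I f\,(z_t+Hz_{xx}+uz_x)\\
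&+J_1f\cdot Hz(0,t)-J_0f\cdot\big(Hz_x(0,t)+c\,z(0,t)\big).
\end{aligned}
\end{equation}
We also use the standard energy estimate for the periodic problems $\cL z=\psi$ and $z_t+Hz_{xx}+uz_x=\psi$. For smooth periodic $\psi$, the solution that vanishes at one end of $[0,\tau]$, $\tau\le T$, is smooth, and
\begin{equation}\label{eq:energy}
\sup_t\|z\|_{H^r}\lesssim\int_0^\tau\|\psi\|_{H^r}\,dt,\qquad r\ge0 .
\end{equation}

\section{Lower bounds on the generalization error}
\label{sec:3}
Fix a real, nonzero $\varphi\in C_c^\infty(0,T)$. Bounds on spatial norms in this section are uniform in $t$.

\subsection{A slowly varying kink}

\begin{theorem}\label{thm:slow}
Let $u$ be any smooth solution of \eqref{eq:BO}. There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and $N\ge2$, there is a smooth $v=u+e$ with $e(\cdot,0)=0$, $J_0v=0$ and
\[
\|\res[v]\|_T\lesssim\alpha N^{-1/2},\qquad\er_G(v)\gtrsim\alpha,\qquad
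\|e\|_{C^0_tC^s_x}\lesssim\alpha\sum_{1\le n\le N}n^{s-3}\quad(s\ge0).
\]
\end{theorem}

\begin{proof}
Set $e=\alpha\varphi p+w$, where the real trigonometric polynomial $w=P_Nw$ solves the ODE system
\begin{equation}\label{eq:gal}
w_t+Hw_{xx}+P_NQ=0,\qquad w(\cdot,0)=0,
\end{equation}
with $Q=\alpha\varphi'p+\Phi_x$ and $\Phi=ue+\frac12e^2$. Then $J_0v=0$ and $\res[v]=(1-P_N)Q$.

We first bound $w$ independently of $N$. Put
\[
X^2=\|w\|^2+\|w_t\|^2+\|w_{tt}\|^2,\qquad B=\|w\|_{H^2}+\|w_t\|_{H^2}.
\]
Both vanish near $t=0$. Take $\alpha\le1$ and work on an interval $[0,\tau]$ on which $B\le1$. There $v$ and $e_t$ are periodic functions with bounded Lipschitz norms, and
\[
\Phi_t=ve_t+u_te,\qquad\Phi_{tt}=ve_{tt}+e_t^2+2u_te_t+u_{tt}e .
\]
Equation \eqref{eq:gal} and its time derivative give
\[
B\lesssim X+\|Q\|+\|Q_t\|\lesssim X+\alpha+\|w\|_{H^1}+\|w_t\|_{H^1}\lesssim X+\alpha+(XB)^{1/2},
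\]
so $B\lesssim X+\alpha$. Next, differentiate \eqref{eq:gal} twice in time and test with $w_{tt}$. We have
\[
\int_Iw_{tt}(vw_{tt})_x=\frac12\int_Iv_xw_{tt}^2,\qquad\|\Phi_{tt}-vw_{tt}\|_{H^1}\lesssim\alpha+B .
\]
Hence $(X^2)'\lesssim X^2+\alpha^2$, and Gronwall's inequality gives $B\le C\alpha$. If $C\alpha_0\le1/2$, a continuity argument shows that $w$ exists and satisfies $B\le C\alpha$ on all of $[0,T]$.

It follows that $\|e\|_{H^2(I)}+\|Q\|_{H^1(I)}\lesssim\alpha$. By \eqref{eq:fourier}, $|\hat Q(n)|\lesssim\alpha/\langle n\rangle$, which proves the bound on the residual. Since also $|\hat w_t(n)|\lesssim\alpha\langle n\rangle^{-2}$, equation \eqref{eq:gal} yields $|\hat w(n)|\lesssim\alpha\langle n\rangle^{-3}$. Summing over $|n|\le N$ gives the $C^s$ bound. Finally,
\[
\er_G(v)\ge\|\hat e(n,\cdot)\|_T\ge\frac{\alpha\|\varphi\|_T}{2\pi n^2}-\frac{C\alpha}{n^3}\qquad(n\ge1),
\]
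and we choose one sufficiently large $n$, independent of $\alpha$ and $N$.
\end{proof}

\begin{corollary}\label{cor:slow}
For every smooth solution and all small $\eps$,
\[
\Omega_s(\eps)\gtrsim1\ \ (s<2),\qquad\Omega_2(\eps)\gtrsim\frac1{\log(1/\eps)},\qquad\Omega_s(\eps)\gtrsim\eps^{\frac{2s-4}{2s-3}}\ \ (s>2).
\]
Moreover, there is a sequence of networks along which the right side of \eqref{eq:source} tends to zero while the left side stays bounded away from zero.
\end{corollary}

\begin{proof}
Let $\delta>0$ be a small constant. In the three cases, take $(\alpha,N)$ equal to
\[
(\delta,\ \eps^{-2}),\qquad(\delta/\log N,\ \eps^{-2}),\qquad(\delta N^{2-s},\ \eps^{-2/(2s-3)}).
\]
For the last assertion, fix $\alpha=\alpha_0$ and let $N\to\infty$. The $C^1$ norms stay bounded, and so does $A_1$. For each $N$, the constant $A_2$ is finite and $J_0v=0$. A sufficiently accurate network approximation of $v$ thus makes the bracket in \eqref{eq:source} of size $O(1/N)$.
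\end{proof}

\begin{remark}\label{rem:zero}
Condition \eqref{eq:nv} cannot be dropped from the upper bound in Theorem \ref{thm:main}(b). If $u\equiv0$, then $J_0Q=\alpha\varphi\,e(0,t)=O(\alpha^2)$. By \eqref{eq:fourier} and Cauchy-Schwarz, $\sum_{|n|\le N}|\hat Q(n)|\lesssim\alpha+\alpha^2\log N$, and \eqref{eq:gal} gives the same bound for $\|e\|_{C^2}$. The choice $\alpha=\delta(\log N)^{-1/2}$ shows that $\Omega_2(\eps)\gtrsim(\log(1/\eps))^{-1/2}$ in this case.
\end{remark}

\subsection{A resonant kink}
For $s>8/3$, a larger error comes from a kink that oscillates at a frequency close to $\lambda^2$. The jump that it creates in $vv_x$ is cancelled by a jump in $v_t$. This requires a mismatch of values that is smaller than the kink by a factor $\lambda^{-2}$.

\begin{theorem}\label{thm:res}
Assume \eqref{eq:nv}. Let $s>2$ and $\beta=\max\{s,\frac83s-6\}$. For every large integer $\lambda$ and $0<\alpha\le\lambda^{-2}$, there is a smooth $v$ with
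\[
\er_T(v)\lesssim\alpha\lambda^{-2},\qquad\er_G(v)\gtrsim\alpha,\qquad\|v-u\|_{C^0_tC^s_x}\lesssim\alpha\lambda^\beta .
\]
\end{theorem}

\begin{proof}
Let $\bar u$ be the spatial mean of $u$, which is constant in time. Set
\[
\omega=\lambda^2+\bar u\lambda,\qquad N=\lambda^{8/3},\qquad\mu_n=\lambda+\big|n|n|-\omega\big| .
\]
Since $\sqrt\omega=\lambda+O(1)$, we have $\mu_n\asymp(\lambda+|n|)\langle n-\lambda\rangle$. Consequently,
\begin{equation}\label{eq:mu}
\sum\langle n\rangle^2\mu_n^{-2}\lesssim1,\qquad\sum\mu_n^{-2}\lesssim\lambda^{-2},\qquad\sum\mu_n^{-1}\lesssim1 .
\end{equation}
The resonant set $\mathcal N=\{n:|n|n|-\omega|<\lambda\}$ consists of integers $n=\lambda+O(1)$.

\medskip\noindent\emph{Step 1: the profile.}
Define $K=p+k$, with $k=P_Nk$, by prescribing for $|n|\le N$
\[
\hat K(n)=\frac{\sgn n}{2\pi(n|n|-\omega)}\quad(n\notin\mathcal N),\qquad\hat K(n)=0\quad(n\in\mathcal N).
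\]
Then $|\hat K(n)|\lesssim1/\mu_n$ for all $n$, so $\|K\|_{H^1}+\sum|\hat K(n)|\lesssim1$. Subtracting $\hat p(n)$ gives
\begin{equation}\label{eq:k}
|\hat k(n)|\lesssim\lambda^2n^{-4}\qquad(|n|\ge2\lambda).
\end{equation}
Therefore, for $\sigma\ge0$,
\begin{equation}\label{eq:KC}
\|K\|_{C^\sigma}\lesssim\lambda^\sigma+\lambda^2\sum_{2\lambda\le n\le N}n^{\sigma-4}\lesssim\lambda^\sigma+\lambda^{8\sigma/3-6}.
\end{equation}
By \eqref{eq:fourier}, the Fourier coefficients of $H(K'')$ are $in|n|\hat K(n)-\frac i{2\pi}\sgn n$. Thus
\[
H(K'')-i\omega K=-\frac i{2\pi}\sum_{n\in\mathcal N}e^{inx}-i\omega(1-P_N)p .
\]
The last term has $L^2$ norm $O(\lambda^2N^{-3/2})=O(\lambda^{-2})$.

\medskip\noindent\emph{Step 2: cancellation of the jump.}
Define functions of $t$ by
\[
h=\frac{c\varphi}{i\omega},\qquad g=-\frac{h'-i\omega h+u_x(0,t)h}{c}.
\]
Then $h$ and $g-\varphi$ are $O(\lambda^{-2})$, and so are their derivatives. We have
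\[
(\cL-i\omega)(hq+gK)=S-i\omega g(1-P_N)p,
\]
where
\[
S=(h'-i\omega h)q+h(uq)_x+g'K+g(uK)_x-\frac{ig}{2\pi}\sum_{n\in\mathcal N}e^{inx}.
\]
We claim that
\begin{equation}\label{eq:S}
\|S\|+\|S_t\|\lesssim1,\qquad|\hat S(n)|+|\hat S_t(n)|\lesssim\lambda n^{-2}\quad(|n|\ge4\lambda).
\end{equation}
The first bound follows from $\|K\|_{H^1}\lesssim1$. For the second, let
\[
S^0=(h'-i\omega h)q+h(uq)_x+g'p+g(up)_x .
\]
Both $S^0$ and $S^0_t$ are bounded in $C^2(I)$, and
\[
J_0S^0=h'-i\omega h+u_x(0,t)h+cg=0 .
\]
Their Fourier coefficients are thus $O(n^{-2})$. At frequencies $|n|\ge4\lambda$, the rest of $S$ is $g'k+g(uk)_x$. Split the convolution $\sum_m\hat u(n-m)\hat k(m)$ at $|m|=|n|/2$, and use \eqref{eq:k} for large $m$ and the rapid decay of $\hat u$ for small $m$. This bounds the coefficients of the rest, and of its time derivative, by $C\lambda^2|n|^{-3}$. The claim follows.

\medskip\noindent\emph{Step 3: the linear correction.}
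Let $\tilde S=P_{\lambda^2}S$. By \eqref{eq:S},
\[
\|S-\tilde S\|\lesssim\lambda^{-2},\qquad\|\tilde S\|_{H^r}+\|\tilde S_t\|_{H^r}\lesssim\lambda^r+\lambda^{2r-2}\quad(r\ge0).
\]
Let $Z$ be the periodic solution of $(\cL-i\omega)Z=-\tilde S$ with $Z(\cdot,0)=0$. Estimate \eqref{eq:energy} applies to $e^{-i\omega t}Z$ and gives $\|Z\|\lesssim1$. The function $Z_t$ also vanishes initially, and solves the same equation with source $-\tilde S_t-(u_tZ)_x$. Taking suprema in $t$ throughout, we get $\|Z_t\|_{H^r}\lesssim\|\tilde S_t\|_{H^r}+\|Z\|_{H^{r+1}}$.

Let $\mu Z$ be the function with coefficients $\mu_n\hat Z(n)$. The equation for $Z$ now gives
\[
\|\mu Z\|_{H^r}\lesssim\lambda\|Z\|_{H^r}+\|Z\|_{H^{r+1}}+\lambda^r+\lambda^{2r-2}.
\]
For $|n|>2\lambda$ we have $\lambda+|n|\lesssim\mu_n/\lambda$, so these frequencies are absorbed on the left. The other frequencies contribute $O(\lambda^{r+1}\|Z\|)$. Hence
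\begin{equation}\label{eq:Z}
\|\mu Z\|_{H^r}\lesssim\lambda^{r+1}+\lambda^{2r-2}.
\end{equation}
By Cauchy-Schwarz and \eqref{eq:mu}, with $r=0$ and with $r=\sigma-1$,
\[
\sum|\hat Z(n)|\lesssim1,\qquad\sum\langle n\rangle^\sigma|\hat Z(n)|\lesssim\lambda^\sigma+\lambda^{2\sigma-4}\quad(\sigma\ge1).
\]
Note that $2s-4\le\beta$. Together with \eqref{eq:KC}, this shows that
\[
F=\re\big[e^{-i\omega t}(hq+gK+Z)\big]
\]
vanishes at $t=0$ and satisfies
\begin{equation}\label{eq:F}
\begin{gathered}
\|F\|_{C^0}\lesssim1,\qquad\|F\|_{C^1}\lesssim\lambda,\qquad\|F\|_{C^s}\lesssim\lambda^\beta,\\
\|\cL F\|+|J_0F|\lesssim\lambda^{-2},\qquad J_1F=\varphi\cos\omega t+O(\lambda^{-2}).
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 4: resonance.}
We test against a wave whose phase correction is that of Tao's gauge transform \cite{Tao}:
\[
z=\varphi(t)e^{i(\lambda x-\omega t+\vartheta)},\qquad\vartheta(x,t)=\frac12\int_0^x\big(\bar u-u(y,t)\big)\,dy .
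\]
Since $e^{i\vartheta}$ is smooth and periodic, $Hz=-iz+O(\lambda^{-1})$ in $C^2(I)$. Since $-\omega+\lambda^2+2\lambda\vartheta_x+\lambda u=0$, it follows that $z_t+Hz_{xx}+uz_x=O(1)$.

Integrate \eqref{eq:green} over $[0,T]$ with $f=F$. The left side gives zero. The terms with $\cL F$ and $J_0F$ are $O(\lambda^{-1})$, while
\[
\int_0^TJ_1F\cdot Hz(0,t)\,dt=-\frac i2\|\varphi\|_T^2+O(\lambda^{-1}).
\]
The remaining term is $O(\|F\|_T)$. Therefore $\|F\|_T\gtrsim1$.

\medskip\noindent\emph{Step 5: the nonlinear correction.}
Split $F=F_1+F_2$ with $F_1=\re[e^{-i\omega t}P_{2\lambda}(gK+Z)]$. Then $\|F_1\|_{C^0}\lesssim1$ and $\|F_1\|_{C^1}\lesssim\lambda$. From $\|K\|_{H^1}\lesssim1$ and \eqref{eq:Z} with $r=0$, we get $\lambda\|F_2\|+\|\partial_xF_2\|\lesssim1$. Hence
\[
\|FF_x-F_1\partial_xF_1\|=\|F\partial_xF_2+F_2\partial_xF_1\|\lesssim1 .
\]
Let $Y$ be the periodic solution of $\cL Y=-F_1\partial_xF_1$ with $Y(\cdot,0)=0$. The source is a trigonometric polynomial of degree at most $4\lambda$. Thus $\|Y\|_{H^r}\lesssim\lambda^{r+1}$ and $\|Y\|_{C^\sigma}\lesssim\lambda^{\sigma+2}$.

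Set $v=u+\alpha F+\alpha^2Y$. By \eqref{eq:err},
\[
\res[v]=\alpha\cL F+\alpha^2(FF_x-F_1\partial_xF_1)+\alpha^3(FY)_x+\alpha^4YY_x .
\]
Since $\alpha\le\lambda^{-2}$,
\[
\|\res[v]\|\lesssim\alpha\lambda^{-2}+\alpha^2+\alpha^3\lambda^2+\alpha^4\lambda^4\lesssim\alpha\lambda^{-2}.
\]
The initial residual vanishes, and $J_0v=\alpha J_0F$. Finally, $\alpha^2\|Y\|_{C^s}\lesssim\alpha\lambda^s$ and $\alpha^2\|Y\|\lesssim\alpha/\lambda$. The three assertions now follow from \eqref{eq:F} and Step 4.
\end{proof}

\begin{corollary}\label{cor:res}
If \eqref{eq:nv} holds and $s\ge8/3$, then $\Omega_s(\eps)\gtrsim\eps^{\gamma(s)}$ for all small $\eps$.
\end{corollary}

\begin{proof}
Take $\lambda=\lceil\eps^{-1/(\beta+2)}\rceil$ and $\alpha=\delta\lambda^{-\beta}$ with $\delta$ small. The error is $\gtrsim\eps^{\beta/(\beta+2)}$. This exponent equals $s/(s+2)$ for $s\le18/5$ and $(4s-9)/(4s-6)$ for $s\ge18/5$.
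\end{proof}

\section{Upper bounds on the generalization error}
\label{sec:4}
We first bound the error in terms of the kink $J_1e$, and then use the equation to control the kink. For $s\ge2$, $\lambda\ge1$ and integers $0\le j<s$, we have
\begin{equation}\label{eq:interp}
\|f^{(j)}\|_{C^0}\lesssim\lambda^{j+1/2}\|f\|+\lambda^{j-s}\|f\|_{C^s},\qquad\|f'\|\lesssim\lambda\|f\|+\lambda^{1-s}\|f\|_{C^s}.
\end{equation}
These standard inequalities follow by comparing $f$ with its Taylor polynomials on intervals of length about $1/\lambda$.

\subsection{A duality estimate}
The constants in the next two lemmas do not depend on $\tau\in(0,T]$. The first lemma uses space-time Fourier weights in the manner of Bourgain \cite{Bou}.

\begin{lemma}\label{lem:trace}
For smooth periodic $y$,
\[
\|y(0,\cdot)\|_\tau\lesssim\sup_{t\le\tau}\|y\|+\|y_t+Hy_{xx}\|_{L^2(0,\tau;H^{-1})}.
\]
\end{lemma}

\begin{proof}
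Extend $y$ beyond $[0,\tau]$ as a solution of $y_t+Hy_{xx}=0$, and multiply by a fixed smooth cutoff equal to one on $[0,T]$. Let $\tilde y(n,\eta)$ be the space-time Fourier transform of the result, and let $W_n(\eta)=1+(\eta+n|n|)^2/\langle n\rangle^2$. Then $\int\sum_nW_n|\tilde y|^2d\eta$ is bounded by a constant times the square of the right side.

Write $\eta=-\xi|\xi|$. Since $|n|n|-\xi|\xi||\ge\frac12|n||n-\xi|$, we have $W_n\gtrsim1+(n-\xi)^2$ for $n\ne0$. So $\sum_nW_n^{-1}\lesssim1$ uniformly in $\eta$. Cauchy-Schwarz in $n$ and Plancherel's theorem in $t$ complete the proof.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $s\ge2$ and $\lambda\ge1$. Let $f$ be real and smooth on $I\times[0,\tau]$, with $\|f\|_{C^0_tC^s_x}\lesssim1$. Then there is a smooth function $\zeta(t)$ with
\[
\zeta(\tau)=0,\qquad\|\zeta\|_\tau\lesssim1,\qquad|\zeta(0)|\lesssim\lambda,\qquad\|\zeta'\|_\tau\lesssim\lambda^2,
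\]
such that
\[
\|f\|_\tau\lesssim\lambda^{-s}+\|f(\cdot,0)\|+\|\cL f\|_\tau+\lambda\|J_0f\|_\tau+\Big|\int_0^\tau\zeta\,J_1f\,dt\Big| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fourier} and \eqref{eq:interp}, for $\kappa\ge1$,
\[
\|(1-P_{\kappa\lambda})f\|\lesssim|J_0f|+\kappa^{-1}\big(\|f\|+\lambda^{-s}\big).
\]
Fix $\kappa$ large. It then suffices to bound $\|P_{\kappa\lambda}f\|_\tau$, which we may assume is nonzero. Let $\psi=P_{\kappa\lambda}f/\|P_{\kappa\lambda}f\|_\tau$, solve
\[
z_t+Hz_{xx}+uz_x=\psi,\qquad z(\cdot,\tau)=0,
\]
and set $\zeta=Hz(0,\cdot)$. By \eqref{eq:energy}, $\sup_t\|z\|_{H^r}\lesssim\lambda^r$, so $|\zeta(0)|\lesssim\lambda$.

We have $\|\partial_x^j(\psi-uz_x)\|_{H^{-1}}\lesssim\|\psi\|_{H^j}+\|z\|_{H^j}$. By Lemma \ref{lem:trace}, the traces at $x=0$ of $z$, $Hz$, $Hz_x$ and $z_{xx}$ therefore have $L^2(0,\tau)$ norms $O(1)$, $O(1)$, $O(\lambda)$ and $O(\lambda^2)$. Moreover,
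\[
Hz_t=z_{xx}+H(\psi-uz_x),
\]
and the last term is $O(\lambda^2)$ in $L^2(0,\tau;H^1)$. This bounds $\zeta'$. Finally, integrate \eqref{eq:green} over $[0,\tau]$ and use $\int_0^\tau\int_If\psi=\|P_{\kappa\lambda}f\|_\tau$.
\end{proof}

\subsection{Evaluation of the jumps}
The residual is small only in $L^2$, so its jumps cannot be bounded directly. We read off jumps from Fourier coefficients at a finite scale instead, as in the concentration method for edge detection \cite{GT}.

\begin{lemma}\label{lem:jump}
Let $m\in C_c^\infty(\mathbb R\setminus\{0\})$, $\sigma>0$, $N\ge1$ and $f\in C^\sigma(I)$. Then, with a constant depending on $m$ and $\sigma$,
\[
\sum_nm(n/N)\hat f(n)=\sum_{0\le j<\sigma}\nu_j(m)N^{-j}J_jf+O\big(N^{-\sigma}\|f\|_{C^\sigma}\big),
\]
where $\nu_j(m)=-\frac1{2\pi}\int m(\xi)(i\xi)^{-j-1}d\xi$.
\end{lemma}

\begin{proof}
Extend $f$ periodically. The left side equals $\int_{\mathbb R}f(y/N)\check m(y)\,dy$, where $\check m(y)=\frac1{2\pi}\int m(\xi)e^{-i\xi y}d\xi$ is a Schwartz function. On each half-line, replace $f$ by its one-sided Taylor polynomial at zero, with the terms of order $j<\sigma$. The remainder is $O(|y/N|^\sigma\|f\|_{C^\sigma})$ on the whole half-line. Since $m$ vanishes near zero,
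\[
\int_{-\infty}^0y^j\check m\,dy=-\int_0^\infty y^j\check m\,dy=j!\,\nu_j(m),
\]
and the formula follows.
\end{proof}

\subsection{Estimate on the generalization error}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:nv}, and let $s\ge2$. Let $v$ be smooth, with $\|v-u\|_{C^0_tC^s_x}\le M$ and $\er_T(v)\le\eps$, where $\eps$ is small. Then $\er_G(v)\lesssim1/\log(1/\eps)$. If $s>2$, then $\er_G(v)\lesssim\eps^{\gamma(s)}$.
\end{theorem}

\begin{proof}
Write $e=v-u$, $R=\res[v]$, $E(\tau)=\|e\|_\tau$ and $\Gamma(t)=\|e\|_{C^0}\|e_x\|_{C^0}$. The error equation is
\begin{equation}\label{eq:eG}
e_t+H(e_{xx})+G=R,\qquad G=(ue)_x+ee_x .
\end{equation}
Here $G$ is bounded in $C^{s-1}(I)$, and
\begin{equation}\label{eq:J0G}
J_0G=cJ_1e+O(|J_0e|+\Gamma).
\end{equation}
Optimizing \eqref{eq:interp} with the $C^2$ bound gives $\Gamma\lesssim\|e\|^{4/5}\|e\|^{2/5}$. By \eqref{eq:eG}, $\|e_t\|_T\lesssim1$, so $\sup_{t\le\tau}\|e\|^2\lesssim\eps^2+E(\tau)$. Therefore
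\begin{equation}\label{eq:Gamma}
\|\Gamma\|_\tau\lesssim\big(\eps^2+E(\tau)\big)^{1/10}E(\tau).
\end{equation}

\medskip\noindent\emph{Step 1: a reduction.}
Suppose that a smooth function $a(t)$ and a constant $d$ satisfy
\begin{equation}\label{eq:ar}
|a-J_0e|\le d,\qquad\text{and put}\qquad r=a'+cJ_1e .
\end{equation}
We claim that for all $\lambda\ge1$,
\begin{equation}\label{eq:basic}
E(\tau)\lesssim\lambda^{-s}+\lambda^2(\eps+d)+\|r\|_\tau+\|\Gamma\|_\tau .
\end{equation}
Apply Lemma \ref{lem:dual} to $e$, noting that $\|\cL e\|_\tau\lesssim\eps+\|\Gamma\|_\tau$. By \eqref{eq:nv},
\[
\int_0^\tau\zeta J_1e\,dt=\int_0^\tau\frac{\zeta r}c\,dt+\frac{a(0)\zeta(0)}{c(0)}+\int_0^\tau a\Big(\frac\zeta c\Big)'dt .
\]
The two integrals on the right are $O(\|r\|_\tau)$ and $O(\lambda^2(\eps+d))$. Inequality \eqref{eq:interp}, with $\lambda^2$ in place of $\lambda$, gives $|a(0)|\lesssim d+\lambda\eps+\lambda^{-2s}$. This proves \eqref{eq:basic}.

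\medskip\noindent\emph{Step 2: the logarithmic bound.}
Let $\chi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and supported in $[-2,2]$. With $N=1/\eps$, put
\[
\chi_n=\chi(n/N)-\chi(n/\sqrt N),\qquad\ell=\sum_{n\ne0}\frac{\chi_n}{|n|}\asymp\log N,
\]
\[
Df=-\frac{2\pi}\ell\sum_ni\sgn(n)\chi_n\hat f(n).
\]
This functional has three properties:
\[
|Df-J_0f|\lesssim N^{-1/4}\|f'\|,\qquad|Df|\lesssim N^{1/2}\|f\|,\qquad|DHf|\lesssim\ell^{-1}\|f\|_{C^0}.
\]
The first follows from \eqref{eq:fourier} and Cauchy-Schwarz, since $\chi_n=0$ for $|n|\le\sqrt N$. The second is Cauchy-Schwarz. For the third, $DHf=-\frac{2\pi}\ell\sum\chi_n\hat f(n)$, and the two multipliers that make up $\chi_n$ have kernels bounded in $L^1$.

Apply $D$ to \eqref{eq:eG} and use \eqref{eq:J0G}. Then $a=De$ satisfies \eqref{eq:ar} with $d\lesssim\eps^{1/4}$ and $\|r\|_\tau\lesssim\ell^{-1}+\|\Gamma\|_\tau$. Take $\lambda=\eps^{-1/16}$ in \eqref{eq:basic}. With \eqref{eq:Gamma}, we obtain
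\[
E(\tau)\le\frac C{\log(1/\eps)}+C\big(\eps^2+E(\tau)\big)^{1/10}E(\tau),\qquad0\le\tau\le T .
\]
Since $E$ is continuous and $E(0)=0$, this gives $E(T)\le2C/\log(1/\eps)$ for small $\eps$.

From now on $\tau=T$ and $E=E(T)$. By \eqref{eq:Gamma}, $\|\Gamma\|_T=o(1)E$ as $\eps\to0$, uniformly in $v$. This term can therefore be absorbed in all later bounds on $E$.

\medskip\noindent\emph{Step 3: the range $2<s\le18/5$.}
For any $s>2$, set
\[
N=\eps^{-2/(2s-3)},\qquad\rho(t)=N^{2-s}+N^{1/2}\|R(\cdot,t)\| .
\]
Then $N^{-s}=\eps N^{-3/2}$ and $\|\rho\|_T\lesssim\eps N^{1/2}$.

For real $f$, let $D_mf=\re\sum m(n/N)\hat f(n)$. We have $|D_mR|\lesssim N^{1/2}\|R\|$, and $D_mH=D_{m^*}$ with $m^*(\xi)=-i\sgn(\xi)m(\xi)$. The functions $\xi^{-j-1}$ and $\sgn(\xi)\xi^{-j-1}$, $0\le j<s$, are linearly independent on $\mathbb R\setminus\{0\}$. Hence we can choose $m$ so that any one of the numbers
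\[
\nu_j(m),\quad\nu_j(m^*),\qquad0\le j<s,
\]
equals one and all the others vanish.

First let $\nu_0(m)$ be the nonzero one, and set $a=D_me$. Apply $D_m$ to \eqref{eq:eG}, and use Lemma \ref{lem:jump} for $e\in C^s$, $G\in C^{s-1}$ and $e_{xx}\in C^{s-2}$. This gives
\begin{equation}\label{eq:a}
a=J_0e+O(N^{-s}),\qquad a'+cJ_1e=O(\rho+|J_0e|+\Gamma).
\end{equation}
Estimate \eqref{eq:basic} with $\lambda=\eps^{-1/(s+2)}$ yields
\[
E\lesssim\eps^{s/(s+2)}+\eps N^{1/2}=\eps^{s/(s+2)}+\eps^{(2s-4)/(2s-3)} .
\]
This is the assertion for $2<s\le18/5$.

\medskip\noindent\emph{Step 4: the range $s>18/5$.}
Keep $N$, $\rho$ and $a$ from Step 3. We must show that $E\lesssim\eps N^{3/4}$.

Choose $m_1$ with only $\nu_1(m_1)=1$ nonzero, and $m_2$ with only $\nu_0(m_2^*)=1$ nonzero. Set $a_1=ND_{m_1}e$ and $a_2=D_{m_2}e$. The argument that led to \eqref{eq:a} gives
\begin{align*}
a_1&=J_1e+O(N^{1-s}),&a_1'+J_1G&=O(N\rho),\\
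a_2&=O(N^{-s}),&a_2'+J_2e&=O(\rho).
\end{align*}
By \eqref{eq:interp} and the $C^3$ bound, $\|ee_{xx}+e_x^2\|_{C^0}\lesssim\|e\|^{8/7}\lesssim\|e\|$. Thus
\[
J_1G=cJ_2e+O\big(|J_0e|+|J_1e|+\|e\|\big).
\]
The term $J_2e$ therefore cancels in the derivative of $y=c\,(a_1-ca_2)$. Using also \eqref{eq:a}, we obtain $y=cJ_1e+O(\eps)$ and
\[
\|y'\|_T\lesssim\eps N^{3/2}+\|J_1e\|_T+E,\qquad\|y+a'\|_T\lesssim\eps N^{1/2}+\|\Gamma\|_T,\qquad\|a\|_T\lesssim\eps .
\]
For $0<\delta\le T/2$, compare $y(t)$ with its average over $[t,t+\delta]$, or over $[t-\delta,t]$ if $t>T/2$. Writing $y=(y+a')-a'$ inside the average gives
\[
\|y\|_T\lesssim\delta\|y'\|_T+\|y+a'\|_T+\delta^{-1}\|a\|_T .
\]
Take $\delta=N^{-3/4}$ and absorb $\delta\|J_1e\|_T$. It follows that
\begin{equation}\label{eq:kink}
\|J_1e\|_T+\|a\|_{H^1(0,T)}\lesssim\eps N^{3/4}+o(1)E .
\end{equation}

Finally, let $f=e-aq$. It is bounded in $C^0_tC^s_x$, with $J_0f=O(N^{-s})$ and $J_1f=J_1e$. Moreover,
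\[
\|f(\cdot,0)\|+\|\cL f\|_T\lesssim\eps+\|\Gamma\|_T+\|a\|_{H^1(0,T)} .
\]
Lemma \ref{lem:dual} with $\lambda=N$, the bound $\|\zeta\|_T\lesssim1$ and \eqref{eq:kink} give $E\lesssim\eps N^{3/4}+o(1)E$. Since $\eps N^{3/4}=\eps^{(4s-9)/(4s-6)}$, the proof is complete.
\end{proof}

\begin{remark}\label{rem:fix}
A stronger boundary penalty gives a linear bound, without \eqref{eq:nv}. If $\|v-u\|_{C^0_tC^1_x}\le M$, then
\[
\sup_t\|v-u\|\lesssim\er_T(v)+\|J_0v\|_{H^1(0,T)}+\|J_1v\|_{H^1(0,T)} .
\]
Indeed, let $b=(J_0v)q+(J_1v)p$ and $w=e-b$. Then $J_0w=J_1w=0$, so $w$ is a periodic $H^2$ function and $\int_IwHw_{xx}=0$. Test $\cL w=\res[v]-ee_x-\cL b$ with $w$, use $\|ee_x\|\le M(\|w\|+\|b\|)$, and apply Gronwall's inequality.
\end{remark}

\section{Discussion}
For the BO equation, a penalty on the mismatch of boundary values is a weak substitute for periodicity. For every smooth solution, the loss \eqref{eq:loss} can tend to zero along networks that stay away from the solution. Under the non-vanishing condition \eqref{eq:nv}, Theorem \ref{thm:main} gives the exact order of the error that can be certified under each spatial $C^s$ bound. With a $C^2$ bound, certifying an error $\delta$ requires a loss that is exponentially small in $1/\delta$. With $C^3$ and $C^4$ bounds, the best rates are $\eps^{3/5}$ and $\eps^{7/10}$. These effects are present with exact integration, so they are not caused by a shortage of training points. They can be avoided by an exactly periodic architecture \cite{DN}, for which the integration by parts in \cite{BKMM} is valid, or, under a $C^1$ bound, by the penalty of Remark \ref{rem:fix}.

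Our results concern the worst case over networks of unrestricted size. They do not say that an optimizer will find these networks, and they do not conflict with the accurate computations reported in \cite{BKMM}. We have not determined the rates at a fixed network size, or the rates for $s\ge2$ when $u(0,t)$ has zeros. Remark \ref{rem:zero} shows that the latter can be different.

\end{document}
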